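# Mixtures of Experts with Unknown Gate and Noise: The Minimax Exponent Is Quadratic in the Number of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for mixtures of experts are usually derived for Gaussian noise and for one gating function at a time. We let the gate be any measurable function and give each expert its own unknown noise law. The experts come from any real-analytic family and may be arbitrarily close to each other. With at most $k$ experts, a moment estimator recovers all expert functions, up to additive constants, at the uniform rate $n^{-1/(4k^2-2k)}$. The rate improves to $n^{-1/2}$ when the experts are separated and their number is known. Conversely, no estimator beats $n^{-1/(2k^2)}$ for sinusoidal experts. For networks of width $D$, none beats $n^{-1/(2k^2)-1/(2D)}$, even under the ordinary softmax gate. For sinusoidal experts, and for networks with $D\ge k^2$, the minimax rate is therefore $n^{-1/\Theta(k^2)}$, whereas $n^{-1/(4k)}$ is attainable when the noise law is known.

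## 1 Introduction

A mixture of experts [12] explains a response by several regression functions, the experts, and lets a gate choose among them according to the covariate. The experts describe the subpopulations in the data, so it matters how accurately they can be recovered. The gate and the noise are often nuisances whose parametric forms are chosen for convenience.

For parametric mixtures, the known rate exponents grow linearly with the number of colliding components. Following Chen [3], Heinrich and Kahn [8] obtained the minimax rate $n^{-1/(4k-2)}$ for strongly identifiable mixtures; see also Wu and Yang [20]. Ho and Nguyen [9] tied over-fitted location-scale Gaussian mixtures to a system of polynomial equations. Zhang and Zhang [21] recently showed that its order is twice the number of colliding components.

Ho, Yang and Jordan [10] treated Gaussian mixtures of experts with constant gates. Nguyen, Nguyen and Ho [17] treated the softmax gate and found that it interacts with the experts through
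$$
\frac{\partial^2u}{\partial\beta\,\partial b}=\frac{\partial u}{\partial a},\qquad u=e^{\beta^\top x}f(y-a^\top x-b). \tag{1}
$$
Their polynomial system also has linear order [21]. Later work tracks the effect of expert separation in Gaussian models [16].

Our starting point is that (1) holds for every smooth density $f$. The interaction is thus present for any noise, and Gaussianity only limits how far it can go. Little is known once that limit is removed. With constant gates, identifiability and estimation under unknown noise are studied in [1, 11, 14]. Oh, Lachos and Seo [18] fit a softmax model with semiparametric noise. The closest work is by Kitamura and Laage [13]. They identify non-parallel regression functions, allow unrestricted gates for two components, and construct an estimator with a polynomial rate. We know of no published minimax rate without separation when both gate and noise are unknown.

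**Problem setting:** Let $\mathcal X=[-1,1]^d$ and let $\Theta$ be a compact subset of a Euclidean space. The expert family $m(x,\eta)$ is real analytic on a neighborhood of $\mathcal X\times\Theta$. A model $G$ with $k'$ experts generates $(X,Y)$ through a hidden label $Z\in[k']$:
$$
\mathbb P(Z=j\mid X)=\omega_j(X),\qquad Y=m_Z(X)+\varepsilon,\qquad \varepsilon\mid (X,Z=j)\sim F_j, \tag{2}
$$
where $m_j=m(\cdot,\eta_j)$. Fix $B\ge1$, $M>0$ and $0<\omega_0<1/k$, and put $Q=4k^3$. The class $\mathcal O_k$ consists of all models with $k'\le k$ such that:

- $X$ has density at most $B$ relative to the uniform law on $\mathcal X$;
- the gate is measurable, and $\mathbb E\,\omega_j(X)\ge\omega_0$ for each $j$;
- $\int|y|^{2Q}\,dF_j(y)\le M$ for each $j$.

Softmax, top-$K$ and hard gates are all allowed. The noise need not be centered, symmetric or continuous. The model of [17] is a submodel whenever its covariate density is bounded. We observe $n$ independent draws from some $G_*\in\mathcal O_k$.

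**Moment estimation:** Let $T_\alpha$, $\alpha\in\mathbb N^d$, be the tensor Chebyshev polynomials, and define
$$
\mathsf m(G)=\Big((1+|\alpha|)^{-d}\,\mathbb E_G[T_\alpha(X)Y^q]\Big)_{\alpha\in\mathbb N^d,\ 0\le q\le Q}\in\ell^2,\qquad \delta(G,G')=\|\mathsf m(G)-\mathsf m(G')\|_2 .
$$
Write $\widehat{\mathsf m}$ for the empirical version. The estimator $\widehat G_n\in\mathcal O_k$ minimizes $\|\mathsf m(G)-\widehat{\mathsf m}\|_2$ to within $n^{-1/2}$. A measurable choice exists because $\ell^2$ is separable.

**Fundamental challenges from the unknown gate and noise:**

**(i)** A constant can be moved from an expert to its noise, and two parallel experts can redistribute their noise between them. We therefore estimate the set of experts modulo constants. We use the seminorm $\|g\|_\circ=\sup_{x\in\mathcal X}|g(x)-g(0)|$, and write $\mathcal H(G,G')$ for the resulting Hausdorff distance between the two sets of experts. For linear experts it measures the error in the slopes.

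**(ii)** The conditional moment generating function is formally
$$
\sum_j\omega_j(x)\,\phi_j(t)\,e^{tm_j(x)}, \tag{3}
$$
where $\phi_j$ is the moment generating function of $F_j$. Every Taylor coefficient of $\omega_j$ and of $\phi_j$ can help to hide a change in $m_j$. The analogue of the polynomial system in [17] gains new unknowns at every order.

**(iii)** A measurable gate can be neither differentiated nor estimated at a point. Only averages over $X$ are available.

**Main contributions:**

**1. Upper bounds.** When $s$ true and fitted experts collide, we show that their error is at most of order $\delta^{1/\binom s2}$. This exponent does not depend on the gate, the noise, the dimension or the expert family. One inequality covers the exact-fitted, over-fitted and unseparated settings.

**2. Lower bounds.** We show that $\binom s2$ cannot be replaced by anything below $\lfloor s^2/4\rfloor$. Quadratic exponents occur for sinusoidal experts, and for polynomial and neural experts of sufficient size. Table 1 collects the rates.

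| Gate | Noise | Experts | Minimax risk in $\mathcal H$ |
|---|---|---|---|
| arbitrary | known up to location | analytic | $\lesssim n^{-1/(4k)}$ |
| constant | unknown | sinusoidal, $X$ uniform | $\lesssim n^{-1/(4k-2)}$ |
| arbitrary | unknown | analytic | $\lesssim n^{-1/(4k^2-2k)}$ |
| softmax in $\cos(k\pi x_1)$ | unknown | sinusoidal | $\gtrsim n^{-1/(2k^2)}$ |
| softmax in $x$ | unknown | degree or width $D$ | $\gtrsim n^{-1/(2k^2)-1/(2D)}$ |
| arbitrary | unknown | linear | $\gtrsim n^{-1/(8k-8)}$ |

*Table 1: Rates for at most $k\ge2$ experts, without separation.*

**Practical implication:** Within $\mathcal O_k$, no choice of gate makes expert estimation slower than polynomial. However, a distributional assumption on the noise matters a great deal when experts overlap. For rich experts, accuracy $\epsilon$ takes $O(\epsilon^{-4k})$ samples with known noise and $\epsilon^{-\Theta(k^2)}$ samples without it.

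**Organization:** Section 2 gives the rate of moment estimation and two benchmarks. Section 3 states the main theorems and sketches their proofs. Section 4 discusses what remains open. Full proofs are in the appendices.

**Notation:** We write $[k]=\{1,\dots,k\}$, $|\cdot|$ for the Euclidean norm, and $\|g\|=\sup_{\mathcal X}|g|$. The uniform law on $\mathcal X$ is $\mathrm{vol}$. The Hellinger distance between the joint laws of $(X,Y)$ is $h(G,G')$, where $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Unless stated otherwise, constants $c,C$ depend only on $k,d,B,M,\omega_0$ and the expert family.

## 2 Background

The moments converge at the parametric rate however singular the model is.

**Proposition 1 (Moment estimation rate).** *For every $G_*\in\mathcal O_k$, we have $\mathbb E\,\delta(\widehat G_n,G_*)^2\le C/n$. Moreover, $\delta\le Ch$ on $\mathcal O_k$.*

The proof is in Appendix B.1. The next result shows what happens when only one of the two nuisances is present. We call the experts *sinusoidal* if $m(x,\eta)=\eta_1\cos(\pi x_1)+\eta_2\sin(\pi x_1)$. These are linear experts in a periodic feature.

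**Proposition 2 (Linear exponents).** *Let $G,G'\in\mathcal O_k$.*

*(a) If all their noise laws are translates of one fixed law $F$, then $\delta\ge c\,\mathcal H^{2k}$, with $c$ depending also on $F$.*

*(b) If the experts are sinusoidal, $X$ is uniform and both gates are constant, then $\delta\ge c\,\mathcal H^{2k-1}$.*

The proof is in Appendix B.2. Restricting the estimator to these submodels gives the first two rows of Table 1.

**From moment estimation to expert estimation:** By Proposition 1, an inequality $\delta\gtrsim\mathcal H^r$ gives the rate $n^{-1/(2r)}$. Since $\delta\lesssim h$, it also converts any Hellinger rate, such as that of maximum likelihood in a submodel, into a rate for the experts. It remains to find $r$ for the whole class.

## 3 Convergence Rates of Expert Estimation

### 3.1 Unseparated Settings

List the experts of $G$ and $G'$ together, with multiplicity. For a listed expert $m$, let $\Delta(m)$ be its distance to the nearest expert of the other model. Let $s_\rho(m)$ be the number of listed experts within distance $\rho$ of $m$, itself included. In the spirit of the Voronoi losses of [15, 17], define
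$$
\mathcal D_\rho(G,G')=\max_m\ \Delta(m)^{\binom{s_\rho(m)}2}.
$$

**Theorem 1.** *For each $\rho\in(0,1]$ there is $c_\rho>0$ such that*
$$
\delta(G,G')\ge c_\rho\,\mathcal D_\rho(G,G')\qquad\text{for all }G,G'\in\mathcal O_k. \tag{4}
$$
*In particular, $\delta\ge c\,\mathcal H^{k(2k-1)}$, and*
$$
\sup_{G_*\in\mathcal O_k}\mathbb E\,\mathcal H(\widehat G_n,G_*)\le C\,n^{-1/(4k^2-2k)}.
$$

The proof is in Appendix A.1.

### 3.2 Exact-fitted and Over-fitted Settings

Suppose $G_*$ has experts $m_1^*,\dots,m_{k_*}^*$. The Voronoi cell $\mathcal A_j$ indexes the fitted experts $\widehat m_i$ whose nearest true expert is $m_j^*$.

**Theorem 2.** *Assume that the true experts are at pairwise distances at least $3\rho$, where $\rho\in(0,1]$.*

*(a) If $k=k_*$, then $\mathbb E\,\mathcal H(\widehat G_n,G_*)\le C_\rho n^{-1/2}$.*

*(b) If $k>k_*$, then all cells are nonempty with probability at least $1-C_\rho/n$, and*
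$$
\mathbb E\max_j\max_{i\in\mathcal A_j}\|\widehat m_i-m_j^*\|_\circ^{\,|\mathcal A_j|(|\mathcal A_j|+1)/2}\le C_\rho n^{-1/2}.
$$

The proof is in Appendix A.2. Part (a) shows that the parametric slope rate of [17] needs neither the softmax gate nor Gaussian noise. By part (b), an expert fitted $\nu$ times is recovered at rate $n^{-1/(\nu(\nu+1))}$.

### 3.3 Minimax Lower Bounds

A *network of width $D$* is a function $\sum_{i=1}^Dc_i\,\mathrm{act}(w_i^\top x+b_i)$, where the activation is real analytic on $\mathbb R$ and is not a polynomial. Sigmoid, tanh and GELU qualify. For each family below, assume that $\Theta$ contains a neighborhood of the origin. Put
$$
R_n=\inf_{\widehat G}\sup_{G_*\in\mathcal O_k}\mathbb E\,\mathcal H(\widehat G,G_*).
$$

**Theorem 3.** *Let $k\ge2$. The following bounds hold even if the covariate law is fixed, known and otherwise arbitrary within the class.*

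*(a) For sinusoidal experts, $R_n\ge c\,n^{-1/(2k^2)}$. This holds even if the gate is a softmax with logits proportional to $\cos(k\pi x_1)$.*

*(b) For polynomials of degree $D\ge1$, or networks of width $D$, $R_n\ge c\,n^{-1/(2k^2)-1/(2D)}$. This holds even if the gate is a softmax with logits linear in $x$.*

*(c) For linear experts, $R_n\ge c\,n^{-1/(8k-8)}$.*

*(d) Let $1\le k_2\le k_1\le k$ and $s=k_1+k_2$. For sinusoidal experts and small $\epsilon$, there are models with $k_1$ and $k_2$ experts, all of size $O(\epsilon)$, for which $\mathcal H\asymp\epsilon$ and $h\lesssim\epsilon^{\lfloor s^2/4\rfloor}$.*

The proof is in Appendix A.3. We add three comments.

**(i) Order of the minimax exponent:** Theorems 1 and 3 give $R_n=n^{-1/\Theta(k^2)}$ in case (a), and in case (b) when $D\ge k^2$.

**(ii) Role of the interaction:** For sinusoidal experts and uniform $X$, Proposition 2 shows that an unknown gate alone, or unknown noise alone, leaves the exponent at most linear in $k$. The two together make it quadratic.

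**(iii) Comparison with Gaussian experts:** Take $k_2=1$ in part (d). A cell with $\nu$ fitted experts then requires an exponent of at least $\lfloor(\nu+1)^2/4\rfloor$ in (4). The Gaussian polynomial system has order $2\nu$ [17, 21].

### 3.4 Proof Sketch

**Upper bound:** The difference of two models is a signed sum of the form (3). We isolate a cluster of experts that all belong to one model. Suppose first that the gates are analytic. A differential operator in $x$ can keep this cluster and annihilate all other terms, and it commutes with the unknown $\phi_j(t)$.

The coefficients of this operator are rational in $t$. Their denominator is a Wronskian of degree at most $\binom s2$. We show that they are bounded when $|t|$ is a large multiple of $1/\Delta$. Moving back to $t=0$ then costs at most $\Delta^{-\binom s2}$. A duality argument extends the conclusion to measurable gates.

Wronskians are a classical tool for bounding orders of vanishing [19], and the count $\binom s2$ appears in [2]. The work here is to obtain a quantitative version that is uniform over all collisions and all gates.

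**Lower bound:** Let the $k$ experts be $\epsilon$ times the roots $u$ of $P(u)=z(x)$, where $P$ has degree $k$. Their equal-weight mixture depends on $x$ only through $\epsilon^kz(x)$. A second model, with $k$ constant experts, uses its gate and noise laws to match $k$ terms of the expansion in this variable. The error is $(\epsilon^k)^k$. The cancellation is a real counterpart of a roots-of-unity identity for shifted powers used by García-Marco and Koiran [6].

## 4 Discussion

Analytic experts can be estimated at a polynomial rate with no separation, no smoothness of the gate and no model for the noise. For rich expert families the exponent has order $k^2$. Three questions remain.

First, we determine the order of the exponent but not its constant. The gap between $\lfloor s^2/4\rfloor$ and $\binom s2$ is a factor of less than two.

Second, for linear experts with a full-dimensional covariate, we only place the exponent $r$ in the rate $n^{-1/(2r)}$ between $4k-4$ and $2k^2-k$. Its order is open.

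Finally, we make no claim that $\widehat G_n$ is efficiently computable, and we have not optimized $Q$.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

List the experts of $G$ and $G'$ as $m_1,\dots,m_K$, where $K\le2k$. Call a function *$r$-tame* if it is a polynomial of degree at most $r$ in $x_1$, the $m_j$, and their partial derivatives of order at most $r$. Its coefficients may be arbitrary complex numbers. *Tame* means $r$-tame with $r$ bounded in terms of $k$. A bounded number of linear combinations, products and derivatives preserves tameness.

**Lemma 1.** *The following hold for every tame $g$, with constants independent of $g$, $G$ and $G'$.*

*(a) Each partial derivative of $g$ of a fixed order is bounded by $C\|g\|$.*

*(b) For every $\tau>0$ there is $c>0$ such that $\mathrm{vol}\{|g|<c\|g\|\}\le\tau$.*

*(c) $|\mathbb E_G[g(X)Y^q]-\mathbb E_{G'}[g(X)Y^q]|\le C\|g\|\,\delta(G,G')$ for all $q\le Q$.*

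The proof is in Appendix B.3. For a polynomial $P(x,t)$ in $t$, we write $|P(x,\cdot)|$ for the Euclidean norm of its coefficients, and $\|P\|$ for the supremum of this norm over $x$.

**Step 1: An operator that isolates a cluster**

Let $\mu_1=0,\mu_2,\dots,\mu_K$ be distinct real tame functions vanishing at the origin. Let $p_1,\dots,p_K$ be nonzero real tame functions, and put $u_j=p_je^{t\mu_j}$.

Each difference $\mu_i-\mu_j$ has a gradient of length at least $\|\mu_i-\mu_j\|/\sqrt d$ at some point. A union bound over a random direction gives a unit vector $v$ such that $\partial=v^\top\nabla_x$ satisfies
$$
\|\partial(\mu_i-\mu_j)\|\ge c\|\mu_i-\mu_j\|\qquad\text{for all }i,j. \tag{5}
$$

Let $\theta\in(0,1)$ be a constant, fixed in the next proof. For $1\in A\subseteq S\subseteq[K]$ and $0<\sigma\le1$, say that $A$ is *$\sigma$-isolated in $S$* if
$$
\|\mu_j\|<\theta\sigma\quad(j\in A),\qquad \|\mu_j\|>\sigma\quad(j\in S\setminus A).
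$$

**Lemma 2.** *Let $A$ be $\sigma$-isolated in $S$, and put $s=|S|$ and $N=\binom s2$. There are polynomials $W,L_0,\dots,L_{s-1}$ in $t$, of degree at most $N$ and with real tame coefficients, such that $\|W\|=1$, $\|L_r\|\le C\sigma^{-N}$, and*
$$
\sum_{r<s}L_r\,\partial^ru_j=\mathbf 1_{\{j\in A\}}\,W u_j\qquad(j\in S). \tag{6}
$$

*Proof.* If $A=S$, take $W=L_0=1$ and all other $L_r=0$. Assume now that $A\ne S$.

Put $U_{rj}=e^{-t\mu_j}\partial^ru_j$. This is a polynomial in $t$ of degree at most $r$, and its coefficient of $t^r$ is $p_j(\partial\mu_j)^r$. For $T\subseteq S$, let $W_T=\det(U_{rj})_{r<|T|,\,j\in T}$, with $W_\emptyset=1$. It has degree $\binom{|T|}2$ and leading coefficient
$$
\prod_{j\in T}p_j\prod_{i<j\in T}\partial(\mu_j-\mu_i)\not\equiv0 .
$$
With $U=(U_{rj})_{r<s,\,j\in S}$, set
$$
W=W_S,\qquad (L_0,\dots,L_{s-1})=(\mathbf 1_{\{j\in A\}}p_j)_{j\in S}\ \mathrm{adj}(U).
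$$
Then (6) and the degree bounds hold. We will prove $\|L_r\|\le C\sigma^{-N}\|W\|$, after which we divide by $\|W\|$.

Put $R=1/(\theta\sigma)$. Fix a complex $t$ with $|t|=R$, excluding the finitely many values for which some $W_T(\cdot,t)$ vanishes identically. Each $W_T(\cdot,t)$ is tame. By Lemma 1(b) and (5), there is a set of volume at least $1/2$ on which
$$
|W_T(x,t)|\ge c\|W_T(\cdot,t)\|\quad(T\subseteq S),\qquad |\partial\mu_j(x)|\ge c\|\mu_j\|\quad(j\in S).
$$
Fix $x$ in this set. Call a function *controlled* if its derivatives at $x$, up to any fixed order, are bounded by constants independent of $\theta$, $\sigma$ and $t$. By Lemma 1(a), each $\partial W_T/W_T$ is controlled.

We use the Frobenius factorization. Suppose the successive Wronskians $V_0=1,V_1,\dots,V_q$ of functions $g_1,\dots,g_q$ do not vanish at $x$. Then, near $x$, these functions are annihilated by
$$
(\partial-\gamma_q)\cdots(\partial-\gamma_1),\qquad \gamma_i=\partial\log(V_i/V_{i-1}).
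$$
For any subfamily of the $u_j$, the factor belonging to $u_j$ therefore has the form
$$
\partial-t\,\partial\mu_j-(\text{a controlled function}). \tag{7}
$$
Write $a=|A|$, $J(g)=\max_{r<s}|\partial^rg(x)|$ and $J_0(g)=\max_{r<a}|\partial^rg(x)|$.

For $j\in A$ we have $R\|\mu_j\|\le1$, so $t\,\partial\mu_j$ is controlled. Every $g\in\mathrm{span}\{u_j:j\in A\}$ thus solves a monic equation of order $a$ with controlled coefficients. Differentiating that equation gives
$$
J(g)\le C_1J_0(g). \tag{8}
$$

For $j\in S\setminus A$, divide (7) by $R\|\mu_j\|\ge1/\theta$. The result is $-\chi_j+\theta D_j$. Here $\chi_j=t\,\partial\mu_j/(R\|\mu_j\|)$ is controlled and satisfies $|\chi_j(x)|\ge c$, while $D_j$ is a first-order operator with controlled coefficients. Compose these factors and divide by $\prod_j\chi_j$. Every $\tilde g\in\mathrm{span}\{u_j:j\in S\setminus A\}$ then satisfies
$$
\tilde g=\theta\sum_{r\le s-a}b_r\,\partial^r\tilde g
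$$
with controlled $b_r$. Differentiating at most $a-1$ times gives
$$
J_0(\tilde g)\le C_2\theta J(\tilde g). \tag{9}
$$

The constants $C_1,C_2$ do not depend on $\theta$, so we may fix $\theta$ with $C_1C_2\theta\le1/2$. By (8) and (9),
$$
J(g)\le C_1J(g+\tilde g)+\tfrac12J(\tilde g)\le\big(C_1+\tfrac12\big)J(g+\tilde g)+\tfrac12J(g).
$$
Hence $|g(x)|\le(2C_1+1)J(g+\tilde g)$.

Since $W(x,t)\ne0$, every vector in $\mathbb C^s$ equals $(\partial^r(g+\tilde g)(x))_{r<s}$ for some such $g$ and $\tilde g$. Taking coordinate vectors and applying (6) yields $|L_r(x,t)|\le C|W(x,t)|$. This holds on a set of volume at least $1/2$, so Lemma 1(b) gives
$$
\|L_r(\cdot,t)\|\le C\|W(\cdot,t)\|\le CR^N\|W\|.
$$
By continuity this holds on the whole circle $|t|=R$. Since $R\ge1$, Cauchy's estimates bound every coefficient of $L_r$ by $CR^N\|W\|$. ∎

**Step 2: Limited cancellation for tame gates**

Work in the ring $\mathcal R=\mathbb R[t]/(t^{Q+1})$, identified with $\mathbb R^{Q+1}$. Its norm is submultiplicative up to a constant. With $\varepsilon_j\sim F_j$, define
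$$
e_j(x)=\sum_{q\le Q}\frac{t^q}{q!}\,\mathbb E\,(m_j(x)+\varepsilon_j)^q,\qquad \mu_j=m_j-m_1-(m_j-m_1)(0).
$$
Then $\|\mu_j\|=\|m_j-m_1\|_\circ$ and $e_j=e^{tm_1}\phi_j\,e^{t\mu_j}$. Here $\phi_j\in\mathcal R$ is bounded, does not depend on $x$, and has constant term $1$. Isolation now refers to these $\mu_j$, which need not be distinct.

**Lemma 3.** *Let $S$ be $\sigma_0$-isolated in $[K]$, and let $A$ be $\sigma$-isolated in $S$. For every $H\ge1$ there is $c_H>0$, depending also on a lower bound for $\sigma_0$, with the following property. If $p=(p_j)$ is real and tame, $p_A=\sum_{j\in A}p_j$, and $\|p\|\le H\|p_A\|$, then*
$$
\Big\|\sum_{j\le K}p_je_j\Big\|\ge c_H\,\sigma^{\binom{|S|}2}\|p_A\|.
$$

*Proof.* We may assume that the $\mu_j$ are distinct and the $p_j$ are nonzero. Otherwise, replace them by $\mu_j+(j-1)\zeta x_1$ and $p_j+\zeta$, replace $H$ by $2H$, and let $\zeta\to0$. Isolation is preserved because its inequalities are strict.

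Normalize $\|p_A\|=1$ and put $s=|S|$. Write $E_T=\sum_{j\in T}\phi_ju_j$ and $E=E_{[K]}$. Since $e^{\pm tm_1}$ is bounded in $\mathcal R$, it suffices to bound $\|E\|$ from below.

Apply Lemma 2 to $S\subseteq[K]$, and call the resulting polynomial $W_0$. Multiplying (6) by $\phi_j$, which commutes with $\partial$, and summing gives $W_0E_S=\sum_rL_r\partial^rE$. By Lemma 1(a), $\|W_0E_S\|\le C\|E\|$. The identity
$$
W_0^{r+2}\partial^{r+1}E_S=W_0\,\partial\big(W_0^{r+1}\partial^rE_S\big)-(r+1)(\partial W_0)\,W_0^{r+1}\partial^rE_S
$$
and Lemma 1(a) then give, by induction,
$$
\|W_0^{r+1}\partial^rE_S\|\le C\|E\|\qquad(r<s).
$$
Now apply Lemma 2 to $A\subseteq S$, with resulting polynomial $W$, and multiply by $W_0^s$. We obtain
$$
\|W_0^sW E_A\|\le C\sigma^{-\binom s2}\|E\|. \tag{10}
$$

By Lemma 1(b), there is an $x$ at which $|p_A(x)|$, $|W_0(x,\cdot)|$ and $|W(x,\cdot)|$ are all at least $c$. At this point $E_A$ has constant term $p_A(x)$ and norm at most $CH$. Its inverse in $\mathcal R$ is therefore bounded in terms of $H$.

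The polynomial $W_0^sW$ has degree at most $(2k+1)k(2k-1)<Q$, so passing to $\mathcal R$ does not truncate it. For polynomials of bounded degree, compactness shows that the norm of a product is at least a constant times the product of the norms. Hence $|W_0^sW(x,\cdot)|\ge c$, and the left side of (10) is bounded below in terms of $H$. ∎

**Step 3: Measurable gates by duality**

By symmetry, it suffices to treat an expert $m_1$ of $G$ with $\Delta=\Delta(m_1)>0$. Constants may now depend on $\rho$.

For any $\tau>0$, put $\tau_i=\tau(\theta/2)^i$. The $K$ intervals $[\theta\tau_i,\tau_i]$, $i\in[K]$, are disjoint, so one contains none of the numbers $\|\mu_j\|$. Apply this with $\tau=\rho$ and call the resulting right endpoint $\sigma_0$. Apply it again with $\tau=\min(\Delta,\sigma_0)$ to obtain $\sigma$. The sets
$$
S=\{j:\|\mu_j\|<\theta\sigma_0\},\qquad A=\{j:\|\mu_j\|<\theta\sigma\}
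$$
satisfy the hypotheses of Lemma 3. Moreover, $\sigma_0\ge c$, $\sigma\ge c\Delta$ and $|S|\le s_\rho(m_1)$. The set $A$ contains only experts of $G$.

Let $\nu_j$ be the measure $\mathbb P(X\in\cdot\,,Z=j)$, taken with sign $+$ for experts of $G$ and sign $-$ for those of $G'$. For any real $g=\sum_qg_qt^q$ with tame coefficients, Lemma 1(c) gives
$$
\Big|\sum_j\int\langle g,e_j\rangle\,d\nu_j\Big|=\Big|(\mathbb E_G-\mathbb E_{G'})\sum_{q\le Q}\frac{g_q(X)Y^q}{q!}\Big|\le C\|g\|\,\delta. \tag{11}
$$
Since $\nu_1\le B\,\mathrm{vol}$ and $\nu_1(\mathcal X)\ge\omega_0$, Lemma 1(b) supplies $c_0\in(0,1]$ such that
$$
\int\Psi\,d\nu_1\ge c_0\|\Psi\|\qquad\text{for every tame }\Psi\ge0. \tag{12}
$$

Set $H=4/c_0$ and $\lambda=c_H\sigma^{\binom{|S|}2}/H$. Define the following functions of $x$, all of which have tame entries:
$$
\Gamma=(\langle e_i,e_j\rangle)_{i,j\le K}+\lambda^2I,\qquad \Psi=\det\Gamma>0,\qquad p=\mathrm{adj}(\Gamma)\mathbf 1_A,\qquad g=\sum_jp_je_j .
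$$
From $\Gamma p=\Psi\mathbf 1_A$ we get
$$
\langle g,e_j\rangle=\Psi\,\mathbf 1_{\{j\in A\}}-\lambda^2p_j,\qquad |g|^2+\lambda^2|p|^2=\Psi\,p_A. \tag{13}
$$

Put $\Xi=\max(\|g\|,\lambda\|p\|)$. We have $\Xi\ge H\lambda\|p_A\|$. This is immediate if $\|p\|>H\|p_A\|$, and otherwise follows from Lemma 3. The second identity in (13) gives $\Xi^2\le\|\Psi\|\,\|p_A\|$. Consequently,
$$
\Xi\le\frac{\|\Psi\|}{H\lambda}.
$$
The measures $\nu_j$ with $j\in A$ are positive, and the total variations of all the $\nu_j$ sum to $2$. By (12) and the first identity in (13),
$$
\sum_j\int\langle g,e_j\rangle\,d\nu_j\ \ge\ c_0\|\Psi\|-2\lambda^2\|p\|\ \ge\ \Big(c_0-\frac2H\Big)\|\Psi\|=\frac{c_0}2\|\Psi\|.
$$
By (11), the same quantity is at most $C\|\Psi\|\delta/(H\lambda)$. Hence
$$
\delta\ge c\lambda\ge c\,\Delta^{\binom{s_\rho(m_1)}2},
$$
which proves (4).

Finally, $\Delta$ is bounded and $s_\rho\le2k$, so $\delta\ge c\,\mathcal H^{k(2k-1)}$. Proposition 1 and Jensen's inequality give the risk bound. ∎

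### A.2 Proof of Theorem 2

By Theorem 1, Proposition 1 and Markov's inequality, the event $\mathcal H(\widehat G_n,G_*)<\rho/2$ has probability at least $1-C_\rho/n$. On this event every cell is nonempty.

For $i\in\mathcal A_j$, the ball of radius $\rho$ around $\widehat m_i$ can then contain only $m_j^*$ and members of $\mathcal A_j$. Thus $s_\rho(\widehat m_i)\le|\mathcal A_j|+1$, and (4) bounds the loss in part (b) by $C_\rho\delta$. If $k=k_*$, every cell is a singleton and that loss equals $\mathcal H$. Both losses are bounded off the event. Taking expectations finishes the proof. ∎

### A.3 Proof of Theorem 3

All the families in the theorem contain the zero function. Each part follows from one construction.

**Lemma 4.** *Let $1\le b\le k_1\le k$ and $1\le k_2\le k$. Put $\ell=k_1+k_2-b$ and $r=b\ell$, and fix a monic real polynomial $P$ of degree $b$. Suppose that, for all small $\epsilon$, there are real measurable functions $\xi_1,\dots,\xi_b,z$, bounded uniformly in $\epsilon$, such that*
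$$
\prod_{j=1}^b(u-\xi_j(x))=P(u)-z(x). \tag{14}
$$
*Suppose also that there are experts $\tilde m_j$ and constants $\kappa_j=O(\epsilon)$ with $\|\tilde m_j+\kappa_j-\epsilon\xi_j\|=O(\epsilon^r)$.*

*Then, for any admissible covariate law, there are $G,G'\in\mathcal O_k$ with $h(G,G')=O(\epsilon^r)$. The experts of $G$ are $\tilde m_1,\dots,\tilde m_b$ and $k_1-b$ zero functions. Those of $G'$ are $k_2$ zero functions. If $b=k_1$, the gate of $G$ is constant and that of $G'$ is a softmax with logits proportional to $z$.*

*Proof.* Let $f$ be a centered logistic density whose scale is small enough that $\int|y|^{2Q}f\le M/2$. For every $q$, we have $|f^{(q)}|\le C_qf$. In particular, $f(y+u)\le e^{C|u|}f(y)$.

**Step 1: Expansion.** By (14), only the last elementary symmetric function of the $\xi_j$ depends on $x$, and it is affine in $z$. By Newton's identities, $\sum_j\xi_j^q$ is a fixed polynomial in $z$ of degree at most $\lfloor q/b\rfloor$.

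Put $\bar f_x(y)=b^{-1}\sum_jf(y-\tilde m_j(x)-\kappa_j)$. Replace each shift by $\epsilon\xi_j(x)$, expand through order $r-1$, and collect powers of $z$. This gives
$$
\bar f_x=\sum_{i<\ell}\big(\epsilon^bz(x)\big)^i\,g_i+O(\epsilon^rf), \tag{15}
$$
where each $g_i(y)$ is a linear combination of derivatives of $f$. We have
$$
g_0=(1+O(\epsilon))f,\quad \int g_0=1,\qquad\text{and}\qquad |g_i|\le Cf,\quad \int g_i=0\quad(i\ge1).
$$

**Step 2: Matching.** For $l\in[\ell]$, set $c_l=k_1/(bk_2)$ if $l\le k_2$, and $c_l=-1/b$ otherwise. Define
$$
V(v)=\sum_{l\le\ell}c_le^{lv},\qquad V_+(v)=\sum_{l\le k_2}c_le^{lv},
$$
so that $V(0)=1$ and $V_+(0)=k_1/b$. For $\vartheta\in(0,1]$, determine functions $\psi_l(y)$ by the identity of power series
$$
\sum_{l\le\ell}c_le^{lv}\psi_l\equiv V(v)\sum_{1\le i<\ell}(\vartheta v)^ig_i\pmod{v^\ell}. \tag{16}
$$
Its matrix $(c_l\,l^i/i!)$ is a rescaled Vandermonde matrix, so there is a unique solution. The solution satisfies $|\psi_l|\le C\vartheta f$ and $\int\psi_l=0$.

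Fix $\vartheta$ small, independently of $\epsilon$. For small $\epsilon$, each $f_l=g_0+\psi_l$ is then a density between $f/2$ and $2f$. Substituting $v=\epsilon^bz(x)/\vartheta$ in (16) and using (15), we find
$$
\sum_{l\le\ell}c_le^{lv}f_l=V(v)\,\bar f_x+O(\epsilon^rf). \tag{17}
$$

**Step 3: The two models.** Define $G$ and $G'$ by the conditional densities
$$
g_G=\frac{V(v)\bar f_x+\sum_{l>k_2}|c_l|e^{lv}f_l}{V_+(v)},\qquad g_{G'}=\frac{\sum_{l\le k_2}c_le^{lv}f_l}{V_+(v)}.
$$
Both have the form (2), with the stated experts. Their gates sum to one and converge uniformly to $1/k_1$ and $1/k_2$, respectively. All noise densities are at most $2f$. Hence both models belong to $\mathcal O_k$ for small $\epsilon$.

By (17), $|g_G-g_{G'}|\le C\epsilon^rf$. Since $g_{G'}\ge f/2$, this gives $h\le C\epsilon^r$. If $b=k_1$, then $V=V_+$ and all $c_l$ are equal, which proves the assertion about the gates. ∎

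We now choose the functions in (14).

*Parts (a) and (d).* Take $\xi_j=\cos(\pi x_1+2\pi j/b)$ and $\tilde m_j=\epsilon\xi_j$. Then (14) holds with $P=2^{1-b}T_b$ and $z=2^{1-b}\cos(b\pi x_1)$, and $\mathcal H(G,G')\asymp\epsilon$. The choice $b=\lceil s/2\rceil$ gives $r=\lfloor s^2/4\rfloor$, which proves (d). For (a), take $b=k_1=k_2=k$, so that $r=k^2$.

*Part (b).* Again take $b=k_1=k_2=k$. Let $P$ have $k$ distinct real roots. For $w$ near zero, the solutions $\chi_j(w)$ of $P(\chi)=w$ are real analytic, with $\chi_j'(0)\ne0$. Set
$$
\zeta=\epsilon^{r/D},\qquad z=\zeta x_1,\qquad \xi_j=\chi_j(\zeta x_1).
$$
For polynomial experts, let $\tilde m_j$ be $\epsilon$ times the degree-$D$ Taylor polynomial of $\chi_j$, evaluated at $\zeta x_1$.

For networks, choose a small $b_0$ at which no derivative of the activation vanishes. Only countably many points are excluded. Solve the Vandermonde system
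$$
\mathrm{act}^{(q)}(b_0)\sum_{i=1}^Dc_{ji}\,i^q=\chi_j^{(q)}(0)\qquad(q\in[D]),
$$
and put $\tilde m_j=\epsilon\sum_ic_{ji}\,\mathrm{act}(i\zeta x_1+b_0)$.

In both cases the parameters lie in $\Theta$ for small $\epsilon$. For a suitable $\kappa_j=O(\epsilon)$,
$$
\|\tilde m_j+\kappa_j-\epsilon\xi_j\|=O(\epsilon\zeta^{D+1})=O(\epsilon^r).
$$
Thus Lemma 4 applies, the logits are linear in $x$, and $\mathcal H(G,G')\asymp\epsilon\zeta=\epsilon^{1+r/D}$.

*Part (c).* Take $b=2$, $k_1=k_2=k$, $\xi_1=-\xi_2=x_1$, $P(u)=u^2$, $z=x_1^2$ and $\tilde m_j=\epsilon\xi_j$. Then $r=4k-4$ and $\mathcal H(G,G')\asymp\epsilon$.

In parts (a)–(c), choose $\epsilon=c\,n^{-1/(2r)}$ with $c$ so small that $h^2(G,G')\le1/(8n)$. The two $n$-sample laws are then within total variation distance $1/2$. Since $\mathcal H$ satisfies the triangle inequality, Le Cam's two-point bound gives $R_n\ge\mathcal H(G,G')/8$. This yields the three rates. ∎

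## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

We have $|T_\alpha|\le1$, $\sum_\alpha(1+|\alpha|)^{-2d}<\infty$ and $\mathbb E|Y|^{2Q}\le C$. Summing variances gives $\mathbb E\|\widehat{\mathsf m}-\mathsf m(G_*)\|_2^2\le C/n$. The first claim follows from
$$
\delta(\widehat G_n,G_*)\le2\|\widehat{\mathsf m}-\mathsf m(G_*)\|_2+n^{-1/2}.
$$
For the second claim, the Cauchy–Schwarz inequality gives
$$
|\mathbb E_G\varphi-\mathbb E_{G'}\varphi|^2\le4\big(\mathbb E_G\varphi^2+\mathbb E_{G'}\varphi^2\big)\,h^2(G,G').
$$
Apply this to each coordinate of $\mathsf m$ and sum. ∎

### B.2 Proof of Proposition 2

Both parts use the polynomial method for moment comparison, as in [20]. By symmetry, fix an expert $m_1$ of $G$ with $\Delta=\Delta(m_1)>0$.

(a) Absorb the translations, which are bounded, into the experts. A triangular system gives polynomials $A_q$ with $\int A_q(u+y)\,dF(y)=u^q$. Let $m_l'$ be the experts of $G'$, and write
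$$
\prod_l(u-m_l'(x))^2=\sum_qg_q(x)u^q,\qquad \varphi(x,y)=\sum_qg_q(x)A_q(y).
$$
The $g_q$ are tame and bounded. We have $\mathbb E_{G'}\varphi=0$ and $\mathbb E_G\varphi\ge\int\prod_l(m_1-m_l')^2\,d\nu_1$.

Each difference $m_1-m_l'$ has supremum norm at least $\Delta/2$. By Lemma 1(b), all these differences are at least $c\Delta$ in absolute value on a set of $\nu_1$-mass at least $\omega_0/2$. Lemma 1(c) now gives $\Delta^{2k}\le C\delta$.

(b) Write $m_j=\mathrm{Re}(\zeta_je^{i\pi x_1})$. Distances between experts are comparable to distances between the $\zeta_j$. Only the highest harmonic contributes to the following expectation, so
$$
\mathbb E_G[e^{-i\pi qX_1}Y^q]=2^{-q}\sum_j\omega_j\zeta_j^q .
$$
The function $e^{-i\pi qx_1}$ is entire, so its Chebyshev coefficients decay geometrically. Hence these sums differ by at most $C\delta$ between the two models, for all $q<2k$.

Choose a circle around $\zeta_1$, of radius comparable to $\Delta$, that encloses no point of $G'$ and stays at distance at least $c\Delta$ from all $K$ points. With $\Pi(z)=\prod_{j\le K}(z-\zeta_j)$, define
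$$
P(z)=\frac1{2\pi i}\oint\frac{\Pi(w)-\Pi(z)}{(w-z)\,\Pi(w)}\,dw .
$$
This polynomial has degree less than $K$ and coefficients $O(\Delta^{1-K})$. It equals $1$ at the enclosed points and $0$ at the others. Integrating it against the two weighted sets of points gives $\omega_0\le C\Delta^{1-2k}\delta$. ∎

### B.3 Proof of Lemma 1

We first show that there is a fixed convex complex neighborhood $\Omega$ of $\mathcal X$ such that
$$
\sup_\Omega|g|\le C\|g\|\qquad\text{for every tame }g. \tag{18}
$$
Inequalities of this kind for analytic families are due to Fefferman and Narasimhan [4]. We include a proof in the style of Françoise and Yomdin [5].

We use Cartan's theorem on privileged neighborhoods [7, Section II.D]. Given holomorphic germs $g_1,\dots,g_J$ at a point, there are arbitrarily small neighborhoods $\mathcal U$ with the following property. Every bounded holomorphic function $g$ on $\mathcal U$ whose germ lies in $(g_1,\dots,g_J)$ can be written as $\sum_ia_ig_i$ on $\mathcal U$, with $\sup_{\mathcal U}|a_i|\le C_{\mathcal U}\sup_{\mathcal U}|g|$.

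Up to a scalar, every $r$-tame function has the form $\Phi(\cdot,\xi)$. Here $\xi$ consists of the expert parameters and a coefficient vector of length one, so it ranges over a compact set. The function $\Phi$ is holomorphic on $\Omega'\times\mathcal W$, where $\Omega'$ is a convex complex neighborhood of $\mathcal X$ and $\mathcal W$ is a complex neighborhood of that compact set. Fix a smaller convex neighborhood $\Omega$ of $\mathcal X$ with compact closure in $\Omega'$.

Fix $\xi_0$. The ring of holomorphic germs at $\xi_0$ is Noetherian. The ideal $I$ generated by all $\Phi(x,\cdot)$ with $x\in\mathcal X$ is therefore generated by finitely many of them, say at points $x^{(1)},\dots,x^{(J)}$.

Let $\mathfrak m$ be the maximal ideal. For each $q$, the class of $\Phi(z,\cdot)$ modulo $I+\mathfrak m^q$ lies in a finite-dimensional space and depends holomorphically on $z$. It vanishes on $\mathcal X$, and hence on $\Omega'$. Krull's intersection theorem gives $\Phi(z,\cdot)\in I$ for every $z\in\Omega'$.

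Cartan's theorem now yields
$$
|\Phi(z,\xi)|\le C\max_i|\Phi(x^{(i)},\xi)|
$$
for all $z\in\Omega$ and all $\xi$ near $\xi_0$. A finite cover of the compact parameter set proves (18).

Part (a) follows from (18) and Cauchy's estimates.

Suppose that (b) fails for some $\tau$. Then there are tame $g_n$ with $\|g_n\|=1$ and $\mathrm{vol}\{|g_n|<1/n\}>\tau$. By (18) and Montel's theorem, a subsequence converges uniformly on $\mathcal X$ to an analytic function of norm one. Its zero set has volume at least $\tau$, which is impossible.

Finally, $\Omega$ contains a product of Bernstein ellipses. By (18), we have $g=\sum_\alpha g_\alpha T_\alpha$ with $|g_\alpha|\le Ce^{-c|\alpha|}\|g\|$. The Cauchy–Schwarz inequality and the definition of $\delta$ give (c). ∎
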